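\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\pr}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathbb D}
\newcommand{\I}{\mathbb I}
\newcommand{\Op}{\mathcal O_p}
\newcommand{\cv}{\mathrm{CoVaR}_{\alpha,\beta}}
\DeclareMathOperator{\tr}{tr}

\title{\bf Estimating Systemic Risk under Collinear Losses:\\ When Can the First Step Be Ignored?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
CoVaR with several conditioning institutions is estimated in two steps: first the marginal quantiles of the conditioning losses, then a conditional quantile at that point. For a fixed model with a smooth joint density, the first step is known to be negligible. Losses in a financial network share risk factors, however, so their joint law may be nearly or exactly singular. We determine what the first step costs in that case. We give an explicit rate of convergence in terms of the correlation matrix of the conditioning losses and the residual spread of the target loss. One estimator attains it without knowing either. A matching minimax lower bound holds for every nonnegative correlation matrix when the quantile levels are equal, and in further cases. The rate is not determined by the eigenvalues of the matrix. Order statistics can lose a power of the sample size, or be inconsistent, while smoothed quantiles are optimal. Under the usual smoothness and noise conditions, smoothing makes the first step negligible for any two positively correlated institutions. For three institutions, no method can always do so.
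\end{abstract}

\section{Introduction}

Institutions with overlapping portfolios lose money together. CoVaR, introduced by \citet{AB16}, measures this effect by a quantile of one loss $Y$, given that another loss sits at its value-at-risk. \citet{H23} studies the network version, in which $m$ losses $X_1,\ldots,X_m$ all sit at their own quantiles. He estimates these quantiles by order statistics and then applies a kernel estimator of the conditional quantile. The best rate is $n^{-2/(m+4)}$, and the limit law is the same as if the quantiles were known.

That theorem concerns one fixed distribution with a joint density. Overlapping portfolios push a model away from this setting in two ways. The conditioning losses may be nearly collinear, and they may nearly determine $Y$. Indeed, in the two-condition example of \citet{H23}, three losses are driven by two factors, and there is no joint density at all. We therefore ask: \emph{for which dependence structures can the first step be ignored, and what does it cost when it cannot?}

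\textit{Why can the first step matter?}---Two standardized losses with correlation $1-\tau^2$ occupy a strip of width about $\tau$. The conditional law of a third loss can change by a constant amount across this strip. The vector of quantiles must therefore be accurate in the Mahalanobis norm. For the vector of means, the error in this norm is of order $n^{-1/2}$ whatever the correlations, because means are linear. Quantiles are not linear.

\textit{Why smooth the first step?}---A sample quantile is a rough function of the portfolio weights. The errors for two nearby portfolios cancel only in part, and the Mahalanobis norm magnifies what remains. A smoothed quantile is a smooth function of the weights, so its errors cancel to higher order.

Our answer is a formula. Let $R$ be the correlation matrix of $X$, and let $\sigma\in[0,1]$ measure the spread of $Y$ around its conditional quantile. Let $r$ be the smoothness of portfolio distribution functions and $s$ that of the conditional quantile. Define
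\begin{gather}
\Gamma_t=\Big(e^{-(1-R_{jk})/t^2}\Big)_{j,k\le m},\qquad \Lambda(t)=\sqrt{\tr(R^{-1}\Gamma_t)},\nonumber\\
\rho_n(R)=\sup_{0<t\le2}\ \min\big\{t^r,\sqrt{t/n}\big\}\,\Lambda(t),\qquad
\delta_n=\max\Big\{n^{-1/m},(\sigma^2/n)^{1/(2s+m)}\Big\}.\label{rate}
\end{gather}
We show that the minimax rate is $\min\{1,\rho_n(R)+\delta_n^s\}$, with constants free of $R$ and $\sigma$. If the quantiles are known, it is $\delta_n^s$. The upper bound holds for every nonsingular $R$. The lower bound holds, in particular, whenever the quantile levels are equal and the correlations are nonnegative.

The setting of \citet{H23} corresponds to $r=3$, $s=2$ and $\sigma$ of order one. For $m=2$, the optimal first step then costs at most $n^{-2/5}$, against $n^{-1/3}$ for the second, whereas order statistics may cost a constant. For $m=3$, the optimal first step can dominate, and it can rule out consistent estimation.

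\subsection{Literature Review}

For one conditioning loss, \citet{HLH24} propose a batching estimator with rate $n^{-1/3}$, and a root-$n$ estimator for known delta-gamma models. \citet{LSH24} treat nested simulation. \citet{DH22} find that the first step inflates the asymptotic variance in parametric dynamic models. The work closest to ours is \citet{H23}. These analyses keep the dependence structure fixed.

The joint limit law of marginal sample quantiles is given by \citet{BR88}. The smoothed quantile that we use goes back to \citet{N64} and \citet{A81}. For a single quantile, smoothing brings only a second-order gain \citep{A81,F84}. It is also used to estimate derivatives of value-at-risk \citep{GLS00,LH09}, and the rate $n^{-2/5}$ of \citet{LH09} reappears as a limiting case of \eqref{rate}. We know of no earlier minimax rate for marginal quantiles, or for CoVaR, as a function of the correlation matrix.

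The term $\delta_n^s$ is of a familiar kind. Its noisy end is the rate of \citet{S80} and \citet{C91}, and its noiseless end appears in \citet{KK13}. \citet{DNPPS25} connect the two regimes for mean regression. Our second step borrows the cellwise fit of \citet{BM51} and the comparison of bandwidths of \citet{L90}. Our main contribution is the term $\rho_n(R)$. Its upper bound compares Taylor polynomials at nearby points, as in \citet{W34}. Its lower bound inverts the hemispherical transform \citep{R99}, which \citet{GK13} use in binary choice models. Table~\ref{tab} compares the estimators.

\begin{table}[ht]
\centering
\caption{Nonparametric Estimators of CoVaR}\label{tab}
\begin{tabular}{lccc}
\toprule
Estimator & Several Conditions & Uniform in $R,\sigma$ & Rate\\
\midrule
Batching \citep{HLH24} & no & no & $n^{-1/3}$\\
Two-step kernel \citep{H23} & yes & no & $n^{-2/(m+4)}$\\
This work & yes & yes & $\rho_n(R)+\delta_n^s$\\
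\bottomrule
\end{tabular}
\end{table}

Section~\ref{prob} states the assumptions. Section~\ref{est} presents the estimator and the two bounds. Section~\ref{ex} works out examples, and Section~\ref{con} concludes. The proofs are in the Appendix.

\section{Problem Formulation}\label{prob}

Fix $m\ge2$, $\alpha\in(0,1)^m$ and $\beta\in(0,1)$. Let $q_j$ be the $\alpha_j$-quantile of $X_j$, and let $q=(q_1,\ldots,q_m)^\top$. Then $\cv$ is the $\beta$-quantile of $Y$ given $X=q$. Neither this number nor our estimator changes when an $X_j$ is shifted or rescaled. We therefore take each $X_j$ to have mean zero and variance one.

Suppose that $R$ is nonsingular. Let $A=R^{1/2}$ have rows $a_j^\top$, and put
\[
W=A^{-1}X,\qquad w^*=A^{-1}q,\qquad \|x\|_R=|A^{-1}x|,\qquad F(a,x)=\pr\{a^\top W\le x\},
\]
where $|\cdot|$ is the Euclidean norm. Thus $W$ is a vector of uncorrelated factors, and $X_j=a_j^\top W$. The $a_j$ are distinct unit vectors with $|a_j-a_k|^2=2(1-R_{jk})$.

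We write $\D^\ell$ for the derivative with multi-index $\ell$. The H\"older norm $\|g\|_{C^r}$ is the sum of the suprema of all derivatives of order less than $r$ and of the $(r-\lceil r\rceil+1)$-H\"older constants of those of order $\lceil r\rceil-1$. Fix $r\ge2$, $s\ge1$ and $L\ge2$, and let $N=\lceil r\rceil+m+1$.

\begin{assumption}\label{A1}
We have $\E|W|^4\le L$. For each $j$, on the ball of radius $1/L$ around $(a_j,q_j)$,

(i) $\|F\|_{C^r}\le L$ and $\partial_xF\ge1/L$;

(ii) $\E[(1+|W|)^{2N}\I\{|a^\top W-x|\le\eta\}]\le L\eta$ for all $\eta>0$.
\end{assumption}

Assumption~\ref{A1} concerns the factors and places no limit on collinearity. It holds for some $L$ if $W$ has a positive density whose derivatives up to order $\lceil r\rceil-1$ decay rapidly. Two derivatives of the density correspond to $r=3$.

\begin{assumption}\label{A2}
We have $|w^*|\le L$, and $W$ has a density that is at least $1/L$ on the ball $\mathcal B$ of radius $1/L$ around $w^*$.
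\end{assumption}

Assumption~\ref{A2} says that the conditioning scenario is plausible. The difficulties found below are therefore not caused by a lack of data near it.

\begin{assumption}\label{A3}
There is a function $Q$ with $\|Q\|_{C^s}\le L$ on $\mathcal B$ such that, for almost every $w\in\mathcal B$ and all $x\in(0,1]$,
\[
\pr\{Y<Q(w)-\sigma x\mid W=w\}\le\beta-x/L,\qquad
\pr\{Y\le Q(w)+\sigma x\mid W=w\}\ge\beta+x/L .
\]
\end{assumption}

Here $Q$ is the continuous version of the conditional $\beta$-quantile, so $\cv=Q(w^*)$. For $\sigma>0$, it suffices that the conditional density be at least $1/(L\sigma)$ within distance $\sigma$ of $Q(w)$. For $\sigma=0$, the level $\beta$ falls inside an atom.

Let $\mathcal P(R,\sigma)$ be the class of laws with correlation matrix $R$ that satisfy Assumptions~\ref{A1}--\ref{A3}. Constants $c,C>0$, and those implicit in $\asymp$, never depend on $n$, $R$, $\sigma$ or the law. Likewise, $\xi_n=\Op(\eta_n)$ means that for each $\varepsilon>0$ there are $C$ and $n_0$, free of $R$, $\sigma$ and the law, with $\pr\{|\xi_n|>C\eta_n\}\le\varepsilon$ for $n\ge n_0$.

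\section{A Smoothed Two-Step Estimation}\label{est}

We observe $3n$ i.i.d.\ copies of $(X,Y)$ and divide them into three equal blocks. The first block gives the sample covariance matrix $\hat\Sigma$ of $X$ and its Cholesky factorization $\hat\Sigma=\hat A\hat A^\top$. If $\hat\Sigma$ is singular, we return zero. Let $K$ be an infinitely differentiable kernel supported in $[-1,1]$, with $\int K=1$ and $\int y^kK(y)\,dy=0$ for $1\le k<r$. Put $G(x)=\int_{-\infty}^xK$ and $h=n^{-1/(2r-1)}$.

\begin{description}
\item[Step 1.] In the second block, let $\hat q_j$ be the $\lceil n\alpha_j\rceil$-th smallest observation of $X_j$. Let $\tilde q_j$ be the solution $x$ nearest to $\hat q_j$ of
\[
\frac1n\sum_{i=1}^nG\Big(\frac{x-X_{i,j}}{h\,\hat\Sigma_{jj}^{1/2}}\Big)=\alpha_j .
\]

\item[Step 2.] In the third block, let $U_i=\hat A^{-1}(X_i-\tilde q)$, where $X_i=(X_{i,1},\ldots,X_{i,m})^\top$. For $b>0$, divide $[-b,b]^m$ into $J^m$ equal cubes, with $J=4m\lceil s\rceil^2$. For a polynomial $p$ of degree less than $s$, compute in each cube the sample $\beta$-quantile of the residuals $Y_i-p(U_i)$. Let $\Omega_b(p)$ be the largest absolute value of these quantiles. Let $T(b)=\hat p(0)$, where $\hat p$ minimizes $\Omega_b$, and let $T(b)=0$ if a cube is empty. With $b_k=2^{-k}/\log n$, the estimator is
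\[
\tilde Y=T(b_0)+\sum_{k\ge1}\big[T(b_k)-T(b_{k-1})\big]_{\kappa b_k^s},
\]
where $[x]_u$ is $x$ truncated to $[-u,u]$. The sum has finitely many nonzero terms. We fix any $\kappa\ge\kappa_0$, with $\kappa_0=\kappa_0(m,s,L)$ given in Appendix~\ref{pL3}.
\end{description}

With $\tilde w=A^{-1}\tilde q$, the error has two parts:
\[
\tilde Y-\cv=\underbrace{Q(\tilde w)-Q(w^*)}_{\text{Error I}}+\underbrace{\tilde Y-Q(\tilde w)}_{\text{Error II}} .
\]

\subsection{Rate of Convergence}

Error I is controlled by $|\tilde w-w^*|=\|e\|_R$, where $e=\tilde q-q$. Step 1 treats each institution separately. Nevertheless, the errors of similar institutions are values of one smooth function, as the next lemma shows. It is proved in Appendix~\ref{pL1}.

\begin{lemma}\label{L1}
Suppose that Assumptions~\ref{A1} and~\ref{A2} hold. Then
\begin{equation}\label{incr}
e_j=\Op(n^{-1/2}),\qquad e_j-e_k=\Op\Big(\sqrt{(h+|a_j-a_k|)/n}\Big).
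\end{equation}
Let $B_j$ be the ball of radius $mh$ around $a_j$. With probability tending to one uniformly, there is a function $\phi$ on $\bigcup_jB_j$ with $\phi(a_j)=e_j$ for all $j$, and on each $B_j$,
\begin{equation}\label{smooth}
\|\phi\|_{C^r}=\Op(1),\qquad \sup|\D^\ell\phi|=\Op(h^{r-|\ell|})\quad\text{for }1\le|\ell|<r .
\end{equation}
\end{lemma}

The second lemma explains the role of $\Lambda(t)$. It bounds the Mahalanobis norm of any polynomial pattern carried by a cluster of institutions at scale $t$. It is proved in Appendix~\ref{pL2}.

\begin{lemma}\label{L2}
Let $t>0$ and $i\in I\subset\{1,\ldots,m\}$. Suppose that $|a_j-a_i|\le mt$ for all $j\in I$, and that $|a_j-a_k|\ge t$ for all $j\in I$ and $k\notin I$. Let $p$ be a polynomial of degree less than $r$ with coefficients in $[-1,1]$. Then the vector $x$ with entries $x_j=p((a_j-a_i)/t)\,\I\{j\in I\}$ satisfies $\|x\|_R\le C\Lambda(t)$.
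\end{lemma}

In Appendix~\ref{pT1} we write $e$ as a sum of boundedly many such patterns, which gives the following theorem.

\begin{theorem}\label{T1}
Suppose that Assumptions~\ref{A1} and~\ref{A2} hold. Then $\|\tilde q-q\|_R=\Op(\rho_n(R))$.
\end{theorem}

The next lemma treats Error II. It is proved in Appendix~\ref{pL3}.

\begin{lemma}\label{L3}
Suppose that Assumptions~\ref{A1}--\ref{A3} hold. On the event $|\tilde w-w^*|\le1/(2L)$, we have $\tilde Y-Q(\tilde w)=\Op(\delta_n^s)$. The same holds if Step 2 is run with $q$ in place of $\tilde q$.
\end{lemma}

On this event, Error I is at most $C\|e\|_R$, since $Q$ is Lipschitz. Off the event, $1\le2L\|e\|_R$. Theorem~\ref{T1} and Lemma~\ref{L3} therefore yield the upper bound.

\begin{theorem}\label{T2}
Uniformly over nonsingular $R$, over $\sigma\in[0,1]$ and over $\mathcal P(R,\sigma)$,
\[
\min\big\{1,|\tilde Y-\cv|\big\}=\Op\big(\rho_n(R)+\delta_n^s\big).
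\]
\end{theorem}

\subsection{Minimax Lower Bound}

A lower bound needs some compatibility between $R$ and $\alpha$. For example, two almost identical institutions cannot plausibly sit at different quantile levels. Let $\Phi$ be the standard normal distribution function, and let $z_\alpha=(\Phi^{-1}(\alpha_j))_{j\le m}$. The next theorem is proved in Appendix~\ref{pT3}.

\begin{theorem}\label{T3}
Fix $M\ge1$. There are $L_0$ and $c>0$, depending only on $m,\alpha,\beta,r,s,M$, with the following property. Let $L\ge L_0$, and suppose that one of these conditions holds:

(a) $\alpha_1=\cdots=\alpha_m$ and all $R_{jk}\ge0$;

(b) $\|z_\alpha\|_R\le M$ and all $R_{jk}\ge-1+1/M$.

\noindent Then for every $n\ge1$, every $\sigma\in[0,1]$ and every estimator $\hat\theta$ based on $3n$ observations,
\[
\sup_{\mathcal P(R,\sigma)}\pr\Big\{|\hat\theta-\cv|\ge c\min\{1,\rho_n(R)+\delta_n^s\}\Big\}\ge\frac14 .
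\]
If the law of $X$ is revealed to the estimator, the bound holds with threshold $c\,\delta_n^s$.
\end{theorem}

The bound holds for each matrix separately, so it also applies to estimators that know $R$ and $\sigma$. Together with Lemma~\ref{L3} and Theorem~\ref{T2}, it answers our question. Under (a) or (b), \emph{not knowing the quantiles leaves the minimax rate unchanged if and only if $\rho_n(R)=\mathcal O(\delta_n^s)$.}

\begin{remark}
The median state $\alpha=(1/2,\ldots,1/2)$ is the baseline of $\Delta\mathrm{CoVaR}$. There, condition (b) covers every nonsingular $R$ after a change of signs, which does not affect the target. Indeed, some unit vector $u$ has $|a_j^\top u|\ge c$ for all $j$, with $c$ depending only on $m$. Replace $X_j$ by $-X_j$ whenever $a_j^\top u<0$. The new matrix has all entries at least $-1+2c^2$, and \eqref{rate} is evaluated at this matrix.
\end{remark}

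\subsection{Bandwidth Selection}

The bandwidth $h$ is the scale at which $t^r$ and $\sqrt{t/n}$ cross. It does not depend on $R$, although the scale that attains the supremum in \eqref{rate} does. For $r=3$ it is $n^{-1/5}$. All institutions use the same kernel and the same multiple of their standard deviation. This is what makes $\tilde q_j$ a smooth function of $a_j$.

The ideal bandwidth for Step 2 is $\delta_n$, which depends on the unknown $\sigma$. The truncated sum avoids estimating it. Well above $\delta_n$, the truncation is inactive with high probability. The remaining terms add up to $\mathcal O(\delta_n^s)$, whatever the data.

\section{Examples}\label{ex}

The examples are evaluated analytically. Numerical exponents refer to $r=3$ and $s=2$.

\subsection{One Common Factor}

Let $R_{jk}=1-\tau^2$ for $j\ne k$, with $0<\tau\le1$. The matrices $R$ and $\Gamma_t$ have the same eigenvectors, so
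\[
\Lambda(t)^2=(m-1)\frac{1-e^{-\tau^2/t^2}}{\tau^2}+\frac{1+(m-1)e^{-\tau^2/t^2}}{m-(m-1)\tau^2}\asymp\max\{t,\tau\}^{-2}.
\]
Consequently,
\begin{equation}\label{equi}
\rho_n(R)\asymp\big(n\max\{\tau,h\}\big)^{-1/2}.
\end{equation}
This is at most of order $n^{-2/5}$. If $\sigma$ is of order one, it is negligible against $n^{-2/(m+4)}$ for every $\tau$. Order statistics do not share this property, even when followed by a perfect second step. The proof is in Appendix~\ref{pP1}.

\begin{proposition}\label{P1}
Let $X$ be Gaussian with the above correlations, let $\tau\le1/2$, and let the levels $\alpha_j$ be equal. Let $Y=(X_2-X_1)/\tau+\sigma(Z-\Phi^{-1}(\beta))$, where $Z$ is an independent standard normal variable. For each $\varepsilon>0$ there are $c>0$ and $n_0$, free of $\tau$, such that for $n\ge n_0$,
\[
\pr\Big\{\big|Q(A^{-1}\hat q)-\cv\big|\ge c\,(1+n\tau)^{-1/2}\Big\}\ge1-\varepsilon .
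\]
\end{proposition}

Here $Y$ has variance $2+\sigma^2$, and the law lies in $\mathcal P(R,\sigma)$ with $L$ free of $\tau$. Order statistics miss the rate \eqref{equi} when $\tau\ll n^{-1/5}$. Their error dominates that of the second step when $\tau\ll n^{-m/(m+4)}$. It does not tend to zero when $\tau=\mathcal O(1/n)$.

\subsection{Three Institutions}

If the off-diagonal correlations are bounded away from one, then $\Gamma_t$ is close to the identity for a fixed small $t$. Since the eigenvalues of $\Gamma_t$ never exceed $m$, this gives $\rho_n(R)\asymp\sqrt{\tr(R^{-1})/n}$. Now put $\varrho=1-\tau^2$ and compare
\[
R'=\begin{pmatrix}1&\varrho&0\\ \varrho&1&0\\0&0&1\end{pmatrix},\qquad
R''=\begin{pmatrix}1&0&\varrho/\sqrt2\\0&1&\varrho/\sqrt2\\ \varrho/\sqrt2&\varrho/\sqrt2&1\end{pmatrix}.
\]
In $R'$, one institution nearly copies another. In $R''$, one nearly holds a blend of the other two. Both matrices have eigenvalues $\tau^2$, $1$ and $2-\tau^2$. Yet $\rho_n(R')$ obeys \eqref{equi}, while $\rho_n(R'')\asymp1/(\tau\sqrt n)$. At $\tau=n^{-1/2}$, the first step costs $n^{-2/5}$ in one network and rules out uniform consistency in the other.

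Intermediate rates also occur. Let $X_j=(Z_0+Z_1\cos j\tau+Z_2\sin j\tau)/\sqrt2$ for $j=1,2,3$, with uncorrelated standardized factors and $\tau\le1$. Solving for the factors gives
\[
\|x\|_R\asymp|x_2|+|x_3-x_1|/\tau+|x_1-2x_2+x_3|/\tau^2 .
\]
We have $\Lambda(t)^2=\E\|\xi\|_R^2$ for $\xi\sim N(0,\Gamma_t)$. With $y=\sin^2(\tau/2)/t^2$, the variance of $\xi_1-2\xi_2+\xi_3$ is $6-8e^{-y}+2e^{-4y(1-yt^2)}\asymp\min\{1,y^2\}$. This term dominates, so $\Lambda(t)\asymp\max\{t,\tau\}^{-2}$. For $\tau\le n^{-1/5}$ we obtain $\rho_n(R)\asymp n^{-1/5}$, which is slower than the rate $n^{-2/7}$ of the second step.

\subsection{A Delta-Gamma Network}

The two-condition example of \citet[Section 4.2]{H23} has independent standard normal $Z_1,Z_2$ and
\begin{align*}
X_1&=-0.15+0.6Z_1+0.8Z_1^2-0.2Z_2-0.2Z_2^2,\\
X_2&=-0.12-0.2Z_1-0.2Z_1^2+0.8Z_2+0.6Z_2^2,\\
Y&=-0.10+0.2Z_1+0.2Z_1^2+0.1Z_2+0.3Z_2^2 .
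\end{align*}
We keep these units and consider levels that are nondegenerate in the following sense. The point $q$ is a regular value in the range of $z\mapsto X(z)$, and neither $q_j$ is the critical value of $X_j$. For $x$ near $q$, the law of $Y$ given $X=x$ then has finitely many atoms $y_k(x)$, one for each preimage. We require $y_1(q)<y_2(q)<\cdots$, and write $\pi_k$ for the cumulative masses at $q$, with $\pi_0=0$. Finally, we require $\pi_{k-1}<\beta<\pi_k$ and $\nabla y_k(q)\ne0$ for some $k$. The next result is proved in Appendix~\ref{pP2}.

\begin{proposition}\label{P2}
At nondegenerate levels, for any $r$ and $s$, the standardized law lies in $\mathcal P(R,0)$ for some $L$. Hence $\tilde Y-\cv=\Op(n^{-1/2})$, and Error II is $\Op(n^{-s/2})$. The estimator $\hat Y$ of \citet{H23}, with Gaussian kernel and common bandwidth $b\to0$ such that $nb^2\to\infty$, satisfies
\[
\frac{\hat Y-\cv}{b}\to|\nabla y_k(q)|\ \Phi^{-1}\Big(\frac{\beta-\pi_{k-1}}{\pi_k-\pi_{k-1}}\Big)\quad\text{in probability.}
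\]
\end{proposition}

With the bandwidth $n^{-1/5}$ used in that example, $\hat Y$ thus converges at rate $n^{-1/5}$, unless $\beta$ is the midpoint of $\pi_{k-1}$ and $\pi_k$. Our estimator converges at rate $n^{-1/2}$, and it is the second step that can be ignored.

\section{Conclusions}\label{con}

The cost of estimating the conditioning quantiles in CoVaR is the explicit function $\rho_n(R)$ of the correlation matrix. It ranges from $n^{-1/2}$ to a constant. Smoothing each marginal quantile attains it, and order statistics in general do not. Our results concern rates for fixed $m$ and known $r$, $s$ and $L$. Sharp constants, and confidence intervals valid uniformly in $R$, remain open.

\appendix

\section{Proof of Lemma~\ref{L1}}\label{pL1}

Let $S=A^{-1}\hat\Sigma A^{-1}$ be the sample covariance matrix of $W$. Since $\E|W|^4\le L$, its eigenvalues lie in $[1/4,4]$ with probability $1-\mathcal O(1/n)$. We condition on a first block for which this holds. For $1/2\le|a|\le2$, the function $\nu(a)=(a^\top Sa)^{1/2}$ lies in $[1/4,4]$ and has bounded derivatives of each order. Also $\nu(a_j)=\hat\Sigma_{jj}^{1/2}$.

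Put $V=W-w^*$ and
\[
F_*(a,x)=\pr\{a^\top V\le x\},\qquad \hat F(a,x)=\frac1n\sum_{i=1}^nG\Big(\frac{x-a^\top V_i}{h\nu(a)}\Big).
\]
Since $|w^*|\le L$, Assumption~\ref{A1} holds for $V$ and $F_*$ on a ball of radius $c$ around $(a_j,0)$, with other constants. The equation of Step 1 reads $\hat F(a_j,e_j)=F_*(a_j,0)$. We work on $\mathcal V_j=B_j\times[-h,h]$, and use that $\sqrt{h/n}=h^r$ and $n^{-1/2}\le h^{r-1}\le h$.

\emph{Bias.} We have $\E\hat F(a,x)=\int F_*(a,x-h\nu(a)y)K(y)\,dy$. Hence $\|\E\hat F\|_{C^r}\le C$, and Taylor's formula gives $|\E\hat F-F_*|\le Ch^r$. On $\mathcal V_j$ or $B_j$, the standard interpolation inequality, rescaled, states that
\begin{equation}\label{interp}
\sup|\D^\ell g|\le C\big(h^{-|\ell|}\sup|g|+h^{r-|\ell|}\|g\|_{C^r}\big),\qquad|\ell|<r .
\end{equation}
Thus $|\nabla(\E\hat F-F_*)|\le Ch^{r-1}$.

\emph{Fluctuation.} Let $\Delta=\hat F-\E\hat F$. For $1\le|\ell|\le N$, the $\ell$-th derivative of a summand of $\hat F$ is at most $Ch^{-|\ell|}(1+|V|)^{|\ell|}\I\{|x-a^\top V|\le4h\}$. By Assumption~\ref{A1}(ii),
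\[
\E|\D^\ell\Delta(a,x)|^2\le Cn^{-1}h^{1-2|\ell|}=Ch^{2(r-|\ell|)} .
\]
By Sobolev's inequality, $\sup_{\mathcal V_j}g^2$ is at most $C$ times the average over $\mathcal V_j$ of $\sum_{|\ell'|\le m+1}h^{2|\ell'|}|\D^{\ell'}g|^2$. Taking $g=\D^\ell\Delta$ gives $\sup|\D^\ell\Delta|=\Op(h^{r-|\ell|})$ for $1\le|\ell|\le\lceil r\rceil$. Also $\Delta(a_j,0)=\Op(n^{-1/2})$. Since $\mathcal V_j$ has diameter $\mathcal O(h)$, we conclude that on $\mathcal V_j$,
\begin{equation}\label{three}
\|\hat F\|_{C^r}=\Op(1),\qquad\sup|\nabla(\hat F-F_*)|=\Op(h^{r-1}),\qquad\sup|\hat F-F_*|=\Op(n^{-1/2}).
\end{equation}

\emph{The function $\phi$.} Let $H(a,x)=\hat F(a,x)-F_*(a,0)$. By \eqref{three}, $\partial_xH\ge1/(2L)$ on every $\mathcal V_j$ with probability tending to one. Moreover $\sup_a|H(a,0)|=\Op(n^{-1/2})$, and $n^{-1/2}=o(h)$. Hence, with probability tending to one, each $H(a,\cdot)$ has a unique root $\phi(a)$ in $[-h,h]$, and $\sup|\phi|=\Op(n^{-1/2})$. Hoeffding's inequality gives $\hat q_j-q_j=\Op(n^{-1/2})$. So the root selected in Step 1 is $e_j=\phi(a_j)$, with probability tending to one.

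We have $\nabla\phi=-\nabla_aH/\partial_xH$, evaluated at $(a,\phi(a))$. Repeated differentiation gives $\|\phi\|_{C^r}=\Op(1)$. Since $\nabla F_*$ is Lipschitz, \eqref{three} gives
\[
|\nabla_aH(a,\phi(a))|\le\Op(h^{r-1})+C|\phi(a)|=\Op(h^{r-1})
\]
uniformly in $a$. Thus $\sup_{B_j}|\phi-e_j|=\Op(h^r)$, and \eqref{interp} yields \eqref{smooth}.

\emph{Increments.} Let $f_j=\partial_xF_*(a_j,0)$ and $d=|a_j-a_k|$. By the mean value theorem, \eqref{three} and the bias bound,
\[
e_j=-\Delta(a_j,0)/f_j+\Op(\sqrt{h/n}) .
\]
We have $f_j\ge1/L$ and $|f_j-f_k|\le Cd$. The latter follows from Assumption~\ref{A1}(i) for small $d$ and from boundedness otherwise. The summands of $\hat F(a_j,0)$ and $\hat F(a_k,0)$ are bounded, and they agree unless $|a_j^\top V|\le\eta(1+|V|)$, where $\eta=4h+d$. By Assumption~\ref{A1}(ii), this event has probability at most
\[
\sum_{l\ge0}\pr\big\{1+|V|\ge2^l,\ |a_j^\top V|\le2^{l+1}\eta\big\}\le C\sum_{l\ge0}2^{-2Nl}2^{l+1}\eta\le C\eta .
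\]
So $\Delta(a_j,0)-\Delta(a_k,0)$ has variance at most $C(h+d)/n$, and \eqref{incr} follows.\qed

\section{Proof of Lemma~\ref{L2}}\label{pL2}

Let $u_j=(a_j-a_i)/t$, and let $v_\ell\in\R^m$ have entries $u_j^\ell e^{-|u_j|^2/2}$. The entries of $\Gamma_t$ are $e^{-|u_j-u_k|^2/2}$. Expanding $e^{u_j^\top u_k}$ gives $\Gamma_t=\sum_\ell v_\ell v_\ell^\top/\ell!$, and therefore
\[
\Lambda(t)^2=\sum_\ell\|v_\ell\|_R^2/\ell! .
\]
It thus suffices to find a polynomial $P$, of bounded degree and with bounded coefficients, such that $x_j=P(u_j)e^{-|u_j|^2/2}$ for all $j$.

For $j\in I$ and $k\notin I$, let $\lambda_{jk}(u)=1-(u-u_j)^\top(u_k-u_j)/|u_k-u_j|^2$. It equals $1$ at $u_j$ and $0$ at $u_k$. Its coefficients are bounded, because $|u_j|\le m$ and $|u_k-u_j|\ge1$. Hence
\[
\chi(u)=1-\prod_{j\in I}\Big(1-\prod_{k\notin I}\lambda_{jk}(u)\Big)
\]
satisfies $\chi(u_j)=\I\{j\in I\}$. Let $\varpi$ be the polynomial of least degree that interpolates $y\mapsto e^{y/2}$ at the distinct values of $|u_j|^2$, $j\in I$. These nodes lie in $[0,m^2]$, so the divided differences in Newton's formula are bounded. Then $P(u)=p(u)\chi(u)\varpi(|u|^2)$ has the required properties.\qed

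\section{Proof of Theorem~\ref{T1}}\label{pT1}

List the numbers $0$, $h$, $2$ and all distances $|a_j-a_k|$, without repetition, as $0=t_0<t_1<\cdots<t_{l_*}=2$. Then $l_*\le m^2$. At level $l$, join $j$ and $k$ when $|a_j-a_k|\le t_l$, and call the connected components clusters. A cluster at level $l<l_*$ has diameter at most $(m-1)t_l$, and its distance from the other points is at least $t_{l+1}$. Represent each cluster by its smallest index.

Let $\phi_i$ be the Taylor polynomial of $\phi$ at $a_i$, of degree $\lceil r\rceil-1$. If $i$ represents the cluster of $j$ at level $l$, define
\[
e_j^{(l)}=\phi_i(a_j)\ \text{ if }t_l<h,\qquad e_j^{(l)}=e_i\ \text{ if }t_l\ge h .
\]
Then $e^{(0)}=e$, and all entries of $e^{(l_*)}$ equal $e_1$. By \eqref{incr} and Lemma~\ref{L2} with $t=2$, we have $\|e^{(l_*)}\|_R=\Op(n^{-1/2}\Lambda(2))=\Op(\rho_n(R))$.

Now fix a cluster $I$ at level $l<l_*$ with representative $i$. Let $i'$ represent the cluster containing it at level $l+1$, and put $t=t_{l+1}$. Then $|a_i-a_{i'}|\le(m-1)t$. On $I$, the difference $e_j^{(l)}-e_j^{(l+1)}$ is a polynomial in $(a_j-a_i)/t$. We bound its coefficients in three cases.
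\begin{itemize}
\item If $t<h$, it is $\phi_i(a_j)-\phi_{i'}(a_j)$. Taylor's formula on $B_{i'}$ gives $\D^\ell(\phi_i-\phi_{i'})(a_i)=\Op(t^{r-|\ell|})$. The coefficients are $\Op(t^r)$.
\item If $t=h$, it is $\phi_i(a_j)-e_{i'}$. The constant term is $\Op(h^r)$ by \eqref{incr}, and the others are $\Op(h^r)$ by \eqref{smooth}.
\item If $t>h$, it is the constant $e_i-e_{i'}$, which is $\Op(\sqrt{t/n})$ by \eqref{incr}.
\end{itemize}
In each case the bound is $\Op(\min\{t^r,\sqrt{t/n}\})$. By Lemma~\ref{L2}, the restriction of $e^{(l)}-e^{(l+1)}$ to $I$ has norm $\Op(\rho_n(R))$. Summing over the at most $m^3$ pairs $(l,I)$ proves the theorem.\qed

\section{Proof of Lemma~\ref{L3}}\label{pL3}

Condition on the first two blocks, with $|\tilde w-w^*|\le1/(2L)$ and with $S$ as in Appendix~\ref{pL1}. Then $W=\tilde w+A^{-1}\hat AU$, and the singular values of $A^{-1}\hat A$ lie in $[1/2,2]$. For large $n$ and $b\le b_0$, the cube $[-b,b]^m$ is mapped into $\mathcal B$. Let $p_0$ be the Taylor polynomial at zero of $u\mapsto Q(\tilde w+A^{-1}\hat Au)$, of degree $\lceil s\rceil-1$. Its error on the cube is at most $C_0b^s$, where $C_0=C_0(m,s,L)$.

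Write $\|\cdot\|_\infty$ for the supremum norm on $[-b,b]^m$. By Markov's polynomial inequality and the choice of $J$, the polynomial $p-p_0$ varies by at most $\|p-p_0\|_\infty/2$ on each small cube. On one of them, it therefore has constant sign and absolute value at least $\|p-p_0\|_\infty/2$. Sample quantiles are monotone and translation equivariant, so
\[
\Omega_b(p)\ge\tfrac12\|p-p_0\|_\infty-\Omega_b(p_0).
\]
Hence, if no cube is empty, a minimizer exists and $|T(b)-Q(\tilde w)|\le4\,\Omega_b(p_0)$.

Let $x=\min\{1,b^s/\sigma\}$, with $x=1$ if $\sigma=0$. By Assumption~\ref{A2} and Chernoff's bound, every small cube contains at least $cnb^m$ points, except with probability $Ce^{-cnb^m}$. Given these points, apply Assumption~\ref{A3} and Hoeffding's inequality. In every cube, the sample quantile of the $Y_i-Q(W_i)$ lies in $[-\sigma x,\sigma x]$, except with probability $Ce^{-cnb^mx^2}$. Then $\Omega_b(p_0)\le(C_0+1)b^s$. With $C_1=4(C_0+1)$, we obtain
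\begin{equation}\label{tail}
\pr\big\{|T(b)-Q(\tilde w)|>C_1b^s\big\}\le C\exp\{-c(b/\delta_n)^m\},\qquad\delta_n\le b\le b_0 .
\end{equation}

Set $\kappa_0=(1+2^s)C_1$. Fix $\lambda\ge1$, and let $k_*$ be the last index with $b_k\ge\lambda\delta_n$. It exists for large $n$, uniformly in $\sigma$. By \eqref{tail}, we have $|T(b_k)-Q(\tilde w)|\le C_1b_k^s$ for all $k\le k_*$, except with probability $C\sum_{l\ge0}\exp\{-c(2^l\lambda)^m\}$. This tends to zero as $\lambda\to\infty$. On the good event, no term with $k\le k_*$ is truncated. Therefore
\[
|\tilde Y-Q(\tilde w)|\le C_1b_{k_*}^s+\kappa\sum_{k>k_*}b_k^s\le C(\lambda\delta_n)^s .
\]
The argument applies without change when $\tilde q=q$.\qed

\section{Proof of Theorem~\ref{T3}}\label{pT3}

Constants in this proof may depend on $M$ but not on $L$. We use two known results.

The first is the two-point bound \citep[Chapter 2]{T09}. If the laws of two samples are within total variation $1/2$ and their targets differ by $d$, then any estimator errs by at least $d/2$, with probability at least $1/4$, under one of them.

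The second concerns the transform $\mathcal H\omega(y)=\int_{\{\vartheta\in\mathbb S^{m-1}:\,y^\top\vartheta\le0\}}\omega(\vartheta)\,d\vartheta$. For every $k\ge0$, it is an isomorphism from the odd functions in the Sobolev space $H^k(\mathbb S^{m-1})$ onto the odd functions in $H^{k+m/2}(\mathbb S^{m-1})$ \citep{R99,GK13}. By Sobolev embedding, every smooth odd function has a smooth odd preimage, each of whose derivatives is bounded in terms of finitely many derivatives of that function.

\emph{Part 1: a base density.} We choose a density $f_0$ for $W$, with mean zero and identity covariance, and a bounded point $w_0$, such that $\pr\{a_j^\top W\le a_j^\top w_0\}=\alpha_j$ for all $j$. In case (b), take the standard normal density and $w_0=A^{-1}z_\alpha$.

In case (a), suppose $\alpha_1\ge1/2$; the other case follows by reflection. Let $\gamma=2\alpha_1-1$, and let $u$ be the unit vector along $\sum_ka_k$. Then $a_j^\top u\ge1/m$. Let $\xi$ have a fixed smooth density, translated so that it is supported in the ball of radius $1/(4m)$ around $-u/2$. Then $a_j^\top\xi<0$ for all $j$, and $|\xi|\le3/4$. Put
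\[
w_0=-\gamma\E\xi,\qquad\Sigma_0=\big(\mathrm{Id}+w_0w_0^\top-\gamma\E\xi\xi^\top\big)/(1-\gamma).
\]
Let $W-w_0$ be distributed as $\xi$ with probability $\gamma$, and as $N(0,\Sigma_0)$ otherwise. The moments are as required, and each half-space has probability $\gamma+(1-\gamma)/2=\alpha_1$.

In both cases, $f_0$ has a Gaussian upper bound and is bounded below on bounded sets. The corresponding function $F_0(a,x)$ has bounded derivatives of each order for $1/2\le|a|\le2$. These bounds are uniform in $R$.

\emph{Part 2: a direction.} Choose $t\in(0,2]$ that attains at least half of the supremum in \eqref{rate}. Choose $b\in\R^m$ with $b^\top Rb=1$ and $b^\top\Gamma_tb\ge\Lambda(t)^2/m$, and let
\[
\zeta_0(a)=(b^\top\Gamma_tb)^{-1/2}\sum_kb_ke^{-|a-a_k|^2/(2t^2)} .
\]
For a function $\zeta$, write $\vec\zeta=(\zeta(a_j))_{j\le m}$. Then $\|\vec\zeta_0\|_R\ge b^\top\vec\zeta_0\ge\Lambda(t)/\sqrt m$. For a standard normal vector $Z$, we have $e^{-|a-a_k|^2/(2t^2)}=\E e^{\mathrm iZ^\top(a-a_k)/t}$ and $\E|\sum_kb_ke^{-\mathrm iZ^\top a_k/t}|^2=b^\top\Gamma_tb$. The Cauchy--Schwarz inequality therefore gives $|\D^\ell\zeta_0|\le C_\ell t^{-|\ell|}$.

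Split $\zeta_0$ by a smooth partition of unity at scale $t$, with bounded overlap and supports of diameter at most $t/(4M)$. Only boundedly many pieces are nonzero at some $a_j$. Hence one piece $\zeta$ is supported within distance $t/(4M)$ of some $a_i$ and satisfies
\[
\|\vec\zeta\|_R\ge c\Lambda(t),\qquad|\D^\ell\zeta|\le C_\ell t^{-|\ell|}.
\]
No point $-a_j$ lies in its support, since $|a_i+a_j|^2\ge2/M$. For a small constant $c_1$, put
\[
\epsilon=c_1\min\big\{t^r,\sqrt{t/n},1/\|\vec\zeta\|_R\big\},\qquad v=\epsilon A^{-1}\vec\zeta,\qquad w_1=w_0+v .
\]
Then $c\,c_1\min\{1,\rho_n(R)\}\le|v|\le1$ and $a_j^\top v=\epsilon\zeta(a_j)$.

\emph{Part 3: moving the quantiles exactly to $Aw_1$.} On the unit sphere, define
\[
\psi(a)=F_0(a,a^\top w_0)-F_0\big(a,a^\top w_0+\epsilon\zeta(a)\big).
\]
It vanishes where $\zeta$ does, and its derivatives of order $k$ are at most $C_k\epsilon t^{-k}$. For $a\neq0$, let $\Psi(a)=\psi(a/|a|)-\psi(-a/|a|)$. Then $\Psi$ is odd, and
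\begin{equation}\label{need}
\Psi(a_j)=\alpha_j-F_0(a_j,a_j^\top w_1),\qquad j=1,\ldots,m .
\end{equation}

Use orthonormal coordinates whose first axis is $a_i$, and let $B=\mathrm{diag}(t,1,\ldots,1)$. Put $\Psi_0(y)=\Psi(B^{-1}y)$. For $y=(y_1,y_1u)$ with $y_1>0$, we have $\Psi_0(y)=\psi\big((1,tu)/|(1,tu)|\big)$, which vanishes for $|u|\ge1$. Thus $\Psi_0$ is smooth and odd on the sphere, with derivatives of order $k$ at most $C_k\epsilon$. The same then holds for $\omega=\mathcal H^{-1}\Psi_0$.

Fix a smooth function $\chi$ supported in $(1/2,1)$, with $\int\chi(x)x^{m-1}dx=1$ and $\int\chi(x)x^mdx=0$. Define
\[
g_0(y)=\chi(|y|)\,\omega(y/|y|),\qquad g(w)=t^{-1}g_0\big(B^{-1}(w-w_1)\big).
\]
A change of variables gives
\begin{equation}\label{got}
\int_{a^\top w\le a^\top w_1}g(w)\,dw=\int_{(Ba)^\top y\le0}g_0(y)\,dy=\Psi_0(Ba)=\Psi(a).
\end{equation}
The moments of $g_0$ of orders zero and two vanish by oddness, and those of order one by the choice of $\chi$. So $g$ integrates every quadratic polynomial to zero.

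The support of $g$ lies in a fixed ball and has volume at most $Ct$. Also $|\D^\ell g|\le C_\ell\epsilon t^{-1-|\ell|}$. Interpolating between integer orders if needed, we get
\begin{equation}\label{small}
\|g\|_{C^{r-1}}\le C\epsilon t^{-r}\le Cc_1,\qquad\int g^2/f_0\le C\epsilon^2/t\le Cc_1^2/n .
\end{equation}
For small $c_1$, the function $f_1=f_0+g$ is a density between $f_0/2$ and $2f_0$, with mean zero and identity covariance. Under $f_1$, the vector $X=AW$ has correlation matrix $R$. By \eqref{need} and \eqref{got}, its vector of quantiles is exactly $Aw_1$.

The first derivatives of $(a,x)\mapsto\int_{a^\top w\le x}g$ are the integrals of $g/|a|$ and $-wg/|a|$ over the hyperplane $a^\top w=x$. These hyperplanes can be parametrized smoothly, locally in $(a,x)$, so the integrals have $C^{r-1}$ norm at most $C\|g\|_{C^{r-1}}$. Together with $f_0/2\le f_1\le2f_0$, this shows that both densities satisfy Assumptions~\ref{A1} and~\ref{A2} when $L_0$ is large.

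\emph{Part 4: the two tests.} Let $Y=Q(W)+\sigma(Z-\Phi^{-1}(\beta))$, with $Z$ an independent standard normal variable. For large $L_0$, Assumption~\ref{A3} holds for each $Q$ used below.

First take $Q(w)=v^\top w/|v|$ under both $f_0$ and $f_1$. The values of $\cv$ differ by $|v|$. By \eqref{small}, the $\chi^2$ divergence between the samples is at most $(1+Cc_1^2/n)^{3n}-1$. For small $c_1$, the two-point bound gives the threshold $c\min\{1,\rho_n(R)\}$.

Next keep $f_0$, and compare $Q=0$ with $Q(w)=\delta^s\Theta((w-w_0)/\delta)$. Here $\delta=c_2\delta_n$, and $\Theta$ is a fixed smooth function supported in the unit ball with $\Theta(0)=1$. The values of $\cv$ differ by $\delta^s$. If $\delta_n=n^{-1/m}$, the samples can be coupled to agree unless some $W_i$ is within $\delta$ of $w_0$. This has probability at most $Cc_2^m$. Otherwise $\sigma>0$, and their Kullback--Leibler divergence is at most $Cn\delta^{2s+m}/\sigma^2=Cc_2^{2s+m}$. For small $c_2$, this gives the threshold $c\,\delta_n^s$, with the law of $X$ fixed.

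The larger of the two thresholds is at least half of their sum, which proves the theorem.\qed

\section{Proof of Proposition~\ref{P1}}\label{pP1}

Here $\cv=0$ and $Q(A^{-1}\hat q)=(\hat q_2-\hat q_1)/\tau$. Since $\hat q_1=\Op(1)$, we may work on the event $|\hat q_1|\le C$. Condition on $X_{1,1},\ldots,X_{n,1}$. The $X_{i,2}$ are then independent and normal, with means $(1-\tau^2)X_{i,1}$ and a standard deviation in $[\tau,\sqrt2\tau]$.

Let $\xi_i=(X_{i,1}-\hat q_1)/\tau$, and let $N_0\ge1$ be the number of $i$ with $|\xi_i|\le1$. Fix $y$ with $|y-\hat q_1|\le\tau$. The conditional density of $X_{i,2}$ satisfies $f_i(y)\le C\tau^{-1}e^{-c\xi_i^2}$. The indicator $\I\{X_{i,2}\le y\}$ has variance at least $c$ when $|\xi_i|\le1$.

A sum of independent indicators with variance $v$ has characteristic function bounded in modulus by $\exp\{-2v\sin^2(\vartheta/2)\}$. By Fourier inversion, its point masses are at most $C(1+v)^{-1/2}$. The conditional density of $\hat q_2$ at $y$ is therefore
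\[
\sum_if_i(y)\,\pr\Big\{\sum_{l\ne i}\I\{X_{l,2}\le y\}=\lceil n\alpha_2\rceil-1\Big\}\le\frac{C}{\tau\sqrt{N_0}}\sum_ie^{-c\xi_i^2}.
\]
Given only $\hat q_1$, the other observations of $X_1$ form independent samples from the normal law truncated on either side of $\hat q_1$. Both truncated densities are bounded above, and are bounded below on a unit interval adjacent to $\hat q_1$. Markov's and Chebyshev's inequalities give $\sum_ie^{-c\xi_i^2}=\Op(1+n\tau)$ and $1/N_0=\Op(1/(1+n\tau))$.

The density is thus $\Op(\sqrt{1+n\tau}/\tau)$, uniformly over $|y-\hat q_1|\le\tau$. Integrating it over $|y-\hat q_1|\le c\tau/\sqrt{1+n\tau}$, with $c$ small, proves the claim.\qed

\section{Proof of Proposition~\ref{P2}}\label{pP2}

The matrix of quadratic coefficients of $(X_1,X_2)$ has determinant $0.44$, so $z\mapsto X(z)$ is proper. Near the regular value $q$, it has finitely many smooth inverse branches. The density $f_X$ is therefore smooth and positive there, and the atoms and their masses are smooth functions of $x$. The strict inequalities in the hypothesis persist near $q$. This gives Assumption~\ref{A2}, and Assumption~\ref{A3} with $\sigma=0$ and conditional quantile $y_k$.

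For $a$ near $a_j$, write $a^\top W=\lambda_0+\lambda_1(Z_1-\mu_1)^2+\lambda_2(Z_2-\mu_2)^2$. The coefficients are smooth in $a$, and $\lambda_1\lambda_2<0$. For $x$ near the standardized quantile, we have $x\ne\lambda_0$. The substitution $u_i=|\lambda_i/(x-\lambda_0)|^{1/2}(z_i-\mu_i)$ maps $\{a^\top W\le x\}$ onto a fixed set. Hence $\E[p(Z)\I\{a^\top W\le x\}]$ is smooth in $(a,x)$ for every polynomial $p$. The level curve is nonempty, so $\partial_xF>0$. Taking $p=1$ and $p=(1+|W|^2)^N$ gives Assumption~\ref{A1}. For fixed $R$ we have $\rho_n(R)=\mathcal O(n^{-1/2})$, so Theorem~\ref{T2} and Lemma~\ref{L3} give the first claims.

The estimator $\hat Y$ is the $\beta$-quantile of the $Y_i$ with weights proportional to $\varphi((X_i-\hat q)/b)$, where $\varphi$ is the bivariate standard normal density. For $x\in\R\cup\{\infty\}$, consider
\[
S_n(x)=\frac1{nb^2}\sum_i\varphi\Big(\frac{X_i-\hat q}b\Big)\I\{Y_i\le y_k(q)+bx\}.
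\]
We have $(\hat q-q)/b\to0$ in probability, and $|\varphi(u+\eta)-\varphi(u)|\le C|\eta|e^{-|u|^2/4}$ for $|\eta|\le1$. So replacing $\hat q$ by $q$ changes $S_n(x)$ by $o_p(1)$. After this replacement, the variance is $\mathcal O(1/(nb^2))$. Substitute $X=q+bu$ and use $y_k(q+bu)=y_k(q)+b\nabla y_k(q)^\top u+o(b)$. For finite $x$, the mean then converges to
\[
f_X(q)\Big[\pi_{k-1}+(\pi_k-\pi_{k-1})\,\Phi\big(x/|\nabla y_k(q)|\big)\Big].
\]
For $x=\infty$, it converges to $f_X(q)$. Thus $S_n(x)/S_n(\infty)$ converges in probability to the bracket, which is strictly increasing in $x$. Solving for the level $\beta$ gives the stated limit.\qed

\end{document}
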